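# A Short Convergence Analysis of the Nonconvex Distributed Stochastic Zeroth-order Coordinate Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Zhang, Dong, Xie, Yao, Bailey and Fu for the zeroth-order (ZO) distributed primal–dual coordinate method ZODIAC. The original proof tracks a four-term Lyapunov function. We replace it with one deterministic bound on the summed consensus error, which follows from adding the two updates and expanding a square. The usual descent inequality then yields all three conclusions, for both gradient estimators and the whole original parameter range. The argument gives the rate $\mathcal O(\sqrt{p/(nT)})$, with explicit constants once $T$ exceeds a multiple of $p/n$. An example shows that constants independent of $n$ and $p$ require such a threshold.

## I. Introduction

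We consider $n\ge2$ agents that cooperate over an undirected graph $\mathcal G$ to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)]. \tag{1}$$

The functions may be nonconvex. Agent $i$ can evaluate $F_i(\cdot,\xi_i)$ but cannot differentiate it, as happens with simulators and black-box models.

Zhang et al. [1] introduced ZODIAC for this problem and established the rate $\mathcal O(\sqrt{p/T})$ over $T$ iterations. Their Lyapunov function combines the consensus error, a gradient-shifted dual variable weighted by the pseudoinverse of the Laplacian, a cross term, and the objective gap. Each part needs its own one-step estimate. Yi et al. [2] obtained the rate $\mathcal O(\sqrt{p/(nT)})$ for the same recursion with a spherical estimator. Zhang and Bailey [3] gave this sharper rate for ZODIAC, using the Lyapunov function of [1]. The recent analysis of a compressed ZO method by Wang et al. [4] also uses a Lyapunov function with a dual term.

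Other routes are known for related methods. In the first-order setting, Tang et al. [5] bounded the summed consensus error by solving a second-order recurrence for each eigenvalue of the mixing matrix. Alghunaim and Yuan [6] shifted the dual variable, diagonalized the network, and applied a further similarity transformation to obtain a contraction. Both avoid assuming that the local gradients are uniformly similar. Zhang, Liu, Zhang and Xie [7] have a direct consensus contraction for a ZO coordinate method, but their algorithm has no dual variable.

In this paper, we prove the theorem of [1] without a joint Lyapunov function, a pseudoinverse, or a similarity transformation. Two observations suffice. First, the dual variable cancels from the right-hand side when the two updates are added. Second, the dual variable is a running sum of past disagreements, so its summed correlation with the disagreement cannot be very negative. Together they bound the consensus error by the size of the gradient estimates. Since [1] assumes similar local gradients, this crude bound is enough, and the dual variable never has to be compared with a gradient.

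The second observation is a discrete form of the classical passivity of an integrator. Hatanaka et al. [8] used passivity for continuous-time proportional–integral algorithms with convex costs. The other ingredients are standard: the descent argument follows Ghadimi and Lan [9], its combination with a summed consensus bound follows Lian et al. [10] and [5], and similar moment computations for coordinate estimators appear in [11] and [7]. Our contribution is the argument of Lemma 1 and the short proof it permits. The rate itself is not new.

Section II fixes the setting. Section III states the algorithm and contains the entire proof. Section IV gives two examples concerning the constants, and Section V concludes.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_j$ for the $j$th coordinate vector. Bold letters stack the agents' vectors, as in $\boldsymbol x=\operatorname{col}(x_1,\dots,x_n)$. A bar averages them, as in $\bar x=\frac1n\sum_i x_i$. The largest and the smallest positive eigenvalue of $L$ are $\rho(L)$ and $\rho_2(L)$. A sum over $k$ without limits runs from $0$ to $T-1$.

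## II. Preliminaries

### A. Graph Theory

Let $L$ be the weighted Laplacian of $\mathcal G$. Put $K_n=I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top$, $\boldsymbol L=L\otimes I_p$ and $\boldsymbol K=K_n\otimes I_p$. Then $\boldsymbol K$ is an orthogonal projection with $\|\boldsymbol K\boldsymbol x\|^2=\sum_i\|x_i-\bar x\|^2$. The matrix $\boldsymbol L$ is symmetric positive semidefinite, and $\boldsymbol K\boldsymbol L=\boldsymbol L\boldsymbol K=\boldsymbol L$. For a connected graph, the eigenvalues of $\boldsymbol L$ on the range of $\boldsymbol K$ lie in $[\rho_2(L),\rho(L)]$.

### B. Smooth Function

A differentiable function $\phi$ is *$L_f$-smooth* if its gradient is $L_f$-Lipschitz. Integrating the gradient along a segment then gives

$$|\phi(x+u)-\phi(x)-\nabla\phi(x)^\top u|\le\tfrac{L_f}{2}\|u\|^2. \tag{2}$$

### C. Gradient Approximation

At iteration $k$, agent $i$ draws a sample $\xi_{i,k}$ of $\xi_i$ and a uniformly random set $\mathcal S_{i,k}\subseteq[p]$ of size $n_c\ge1$. All draws are mutually independent. Given a smoothing parameter $\delta=\delta_{i,k}>0$, let $h_{i,k}\in\mathbb R^p$ have $j$th entry

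$$\frac{F_i(x_{i,k}+\delta e_j,\xi_{i,k})-F_i(x_{i,k},\xi_{i,k})}{\delta}
\quad\text{or}\quad
\frac{F_i(x_{i,k}+\delta e_j,\xi_{i,k})-F_i(x_{i,k}-\delta e_j,\xi_{i,k})}{2\delta}.$$

These are the two options of [1], and we treat them together. The agent computes only the sampled entries and forms

$$g_{i,k}=\frac p{n_c}\sum_{j\in\mathcal S_{i,k}}(h_{i,k})_j\,e_j. \tag{3}$$

We write $\mathbb E_k$ for expectation conditional on all draws before iteration $k$.

### D. Assumptions

The hypotheses are those of [1].

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** $f$ attains a finite minimum $f^*$.

**Assumption 3.** Each $F_i(\cdot,\xi_i)$ is almost surely $L_f$-smooth.

**Assumption 4.** For all $i$ and $x$, each coordinate of $\nabla F_i(x,\xi_i)-\nabla f_i(x)$ has second moment at most $\zeta^2$. Hence $\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma_1^2:=p\zeta^2$.

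**Assumption 5.** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_2^2$.

**Remark 1.** Taking expectations in (2) shows that $\nabla f_i=\mathbb E\nabla F_i(\cdot,\xi_i)$, so $f$ is $L_f$-smooth. Splitting a second moment into squared mean and variance, first over $\xi_i$ and then over $i$, gives

$$\frac1n\sum_{i=1}^n\mathbb E\|\nabla F_i(x,\xi_i)\|^2\le\|\nabla f(x)\|^2+\sigma^2,\qquad \sigma^2:=\sigma_1^2+\sigma_2^2. \tag{4}$$

## III. The ZODIAC Algorithm

### A. Algorithm Description

ZODIAC [1, Algorithm 1] starts from any $\boldsymbol x_0\in\mathbb R^{np}$ and from $\boldsymbol v_0=\boldsymbol 0$. With the estimates (3), it iterates

$$\boldsymbol x_{k+1}=\boldsymbol x_k-\eta(\alpha\boldsymbol L\boldsymbol x_k+\beta\boldsymbol v_k+\boldsymbol g_k), \tag{5a}$$

$$\boldsymbol v_{k+1}=\boldsymbol v_k+\eta\beta\boldsymbol L\boldsymbol x_k. \tag{5b}$$

We measure stationarity, the objective gap and the consensus error by

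$$G_k=\mathbb E\|\nabla f(\bar x_k)\|^2,\qquad \Delta_k=\mathbb E f(\bar x_k)-f^*,\qquad D_k=\frac1n\sum_{i=1}^n\mathbb E\|x_{i,k}-\bar x_k\|^2.$$

Dropping the index denotes a time average: $G=\frac1T\sum_kG_k$ and $D=\frac1T\sum_kD_k$.

### B. Convergence Analysis

**Theorem 1.** *Let Assumptions 1–5 hold. Fix $\kappa_\delta>0$ and*

$$\kappa_1>\frac1{\rho_2(L)}+1,\qquad 0<\kappa_2<\min\Big\{\frac{(\kappa_1-1)\rho_2(L)-1}{\rho(L)+(2\kappa_1^2+1)\rho(L^2)+1},\ \frac15\Big\}. \tag{6}$$

*For any $T>n^3/p$, run (5) with either estimator and with*

$$\alpha=\kappa_1\beta,\quad \beta=\kappa_2\sqrt{\frac{pT}{n}},\quad \eta=\frac{\kappa_2}\beta,\quad \delta_{i,k}\le\delta_k:=\frac{\kappa_\delta}{(pn(k+1))^{1/4}}. \tag{7}$$

*Then, with constants independent of $T$,*

$$G=\mathcal O\Big(\sqrt{\frac p{nT}}\Big)+\mathcal O\Big(\frac nT\Big),\qquad \Delta_T=\mathcal O(1),\qquad D=\mathcal O\Big(\frac nT\Big). \tag{8}$$

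*Moreover, if also $T\ge T_0:=\max\{1,(16L_f/\kappa_2)^4\}\,p/n$, then*

$$G\le4c_1\sqrt{\frac p{nT}}+8L_f^2c_2\frac nT,\qquad \Delta_T\le c_1+2L_f^2c_2,\qquad D\le c_2\frac nT, \tag{9}$$

*where $c_1=\Delta_0+L_f\sigma^2+L_f^2\kappa_\delta^2$ and $c_2=32(D_0+\sigma^2+4c_1)/\kappa_2^2$.*

**Remark 2.** Statement (8) is Theorem 1 of [1], with $\sqrt{p/(nT)}$ in place of the larger $\sqrt{p/T}$. The proof in [1] treats $L_f$, $\sigma_1$, $\sigma_2$, the $\kappa$'s and the initial errors as constants, and its Lemma 3 requires $\beta$ to be sufficiently large. In (9), the constants involve only these data, and the largeness requirement is explicit. For $T<T_0$, the constants in (8) may also depend on $n$ and $p$. Example 2 shows that this cannot be avoided.

The proof uses two lemmas. The first is deterministic and contains all the analysis of the network and the dual variable.

**Lemma 1.** *Under Assumption 1, (6) and (7), for arbitrary vectors $\boldsymbol g_k$ in (5),*

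$$\sum_k\|\boldsymbol K\boldsymbol x_k\|^2\le\frac8{\kappa_2^2}\Big(\|\boldsymbol K\boldsymbol x_0\|^2+\eta^2\sum_k\|\boldsymbol g_k\|^2\Big). \tag{10}$$

*Proof.* The first entry of the minimum in (6) is at most $\kappa_1\rho(L)/(2\kappa_1^2\rho(L)^2)$, and $\kappa_2<1<\kappa_1$. Hence (6) implies

$$\kappa_2\rho(L)\le\kappa_1\kappa_2\rho(L)\le1\le(\kappa_1-\kappa_2)\rho_2(L). \tag{11}$$

Put $\boldsymbol y_k=\boldsymbol K\boldsymbol x_k$ and $\boldsymbol z_k=\boldsymbol y_k+\kappa_2\boldsymbol v_k$. Let $Y$, $Z$ and $\Gamma$ be the square roots of $\sum_k\|\boldsymbol y_k\|^2$, $\sum_k\|\boldsymbol z_k\|^2$ and $\sum_k\|\boldsymbol g_k\|^2$. We bound $Z$ from above and from below.

By (5b), $\boldsymbol v_k=\kappa_2\boldsymbol L\sum_{j<k}\boldsymbol y_j$, and in particular $\boldsymbol K\boldsymbol v_k=\boldsymbol v_k$. Adding $\boldsymbol K$ times (5a) to $\kappa_2$ times (5b) gives

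$$\boldsymbol z_{k+1}=\big(I-\kappa_2(\kappa_1-\kappa_2)\boldsymbol L\big)\boldsymbol y_k-\eta\boldsymbol K\boldsymbol g_k,\qquad \boldsymbol z_0=\boldsymbol y_0.$$

By (11), the symmetric matrix acting on $\boldsymbol y_k$ has eigenvalues in $[0,1-\kappa_2]$ on the range of $\boldsymbol K$. The triangle inequality in $\mathbb R^{npT}$ therefore yields

$$Z\le\|\boldsymbol y_0\|+(1-\kappa_2)Y+\eta\Gamma. \tag{12}$$

For the lower bound, expand a square and use (11):

$$0\le\kappa_2\Big(\sum_k\boldsymbol y_k\Big)^{\!\top}\boldsymbol L\Big(\sum_k\boldsymbol y_k\Big)
=\kappa_2\sum_k\boldsymbol y_k^\top\boldsymbol L\boldsymbol y_k+2\sum_k\boldsymbol y_k^\top\boldsymbol v_k
\le Y^2+2\sum_k\boldsymbol y_k^\top\boldsymbol v_k.$$

By Cauchy–Schwarz,

$$YZ\ge\sum_k\boldsymbol y_k^\top\boldsymbol z_k=Y^2+\kappa_2\sum_k\boldsymbol y_k^\top\boldsymbol v_k\ge\Big(1-\frac{\kappa_2}2\Big)Y^2.$$

Thus $Z\ge(1-\kappa_2/2)Y$. With (12), this gives $\frac{\kappa_2}2Y\le\|\boldsymbol y_0\|+\eta\Gamma$, and squaring proves (10). ∎

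**Lemma 2.** *Under Assumptions 3–5, let $m_k=\mathbb E_k\bar g_k$ and $B_k=L_f^2(2D_k+p\delta_k^2/2)$. Then*

$$\mathbb E\|m_k-\nabla f(\bar x_k)\|^2\le B_k,\qquad \frac1n\mathbb E\|\boldsymbol g_k\|^2\le2p\,(G_k+B_k+\sigma^2). \tag{13}$$

*Proof.* By (2), for either option, each entry of $h_{i,k}$ is within $L_f\delta_k/2$ of the corresponding entry of $\nabla F_i(x_{i,k},\xi_{i,k})$. Hence

$$h_{i,k}=\nabla F_i(\bar x_k,\xi_{i,k})+w_i,\qquad \|w_i\|\le L_f\|x_{i,k}-\bar x_k\|+\tfrac12L_f\sqrt p\,\delta_k,$$

and so $\frac1n\sum_i\mathbb E\|w_i\|^2\le B_k$. Each coordinate is sampled with probability $n_c/p$, which gives

$$\mathbb E_kg_{i,k}=\mathbb E_kh_{i,k},\qquad \mathbb E_k\|g_{i,k}\|^2=\frac p{n_c}\mathbb E_k\|h_{i,k}\|^2. \tag{14}$$

The first identity shows that $m_k-\nabla f(\bar x_k)=\frac1n\sum_i\mathbb E_kw_i$, and Jensen's inequality gives the first bound. The second identity, together with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and (4), gives the second. ∎

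It remains to combine the lemmas with descent of the average iterate.

*Proof of Theorem 1.* By (5), (13) and induction on $k$, the iterates have finite second moments, bounded uniformly over the admissible $\delta_{i,k}$. The finitely many horizons $T<T_0$ therefore affect only the constants in (8), and it suffices to prove (9).

Put $r=\sqrt{p/(nT)}$. The choice $\eta=\sqrt{n/(pT)}$ and the conditions $T>n^3/p$ and $T\ge T_0$ give

$$\eta rT=1,\qquad p\eta^2=\frac nT<r\le1,\qquad L_f^2r\le\frac{\kappa_2^2}{256}. \tag{15}$$

In particular, $L_f\eta$ and $L_fr$ are both at most $L_f\sqrt r\le\frac14$.

(i) *Descent.* Since $\mathbf 1_n^\top L=0$, we have $\bar v_k=0$ and $\bar x_{k+1}=\bar x_k-\eta\bar g_k$. Independence across agents gives $\mathbb E_k\|\bar g_k\|^2\le\|m_k\|^2+n^{-2}\mathbb E_k\|\boldsymbol g_k\|^2$. By (2) and $L_f\eta\le1$,

$$\begin{aligned}
\mathbb E_kf(\bar x_{k+1})-f(\bar x_k)
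&\le-\eta\nabla f(\bar x_k)^\top m_k+\frac\eta2\|m_k\|^2+\frac{L_f\eta^2}{2n^2}\mathbb E_k\|\boldsymbol g_k\|^2\\
&=\frac\eta2\|m_k-\nabla f(\bar x_k)\|^2-\frac\eta2\|\nabla f(\bar x_k)\|^2+\frac{L_f\eta^2}{2n^2}\mathbb E_k\|\boldsymbol g_k\|^2.
\end{aligned}$$

Take expectations and apply (13). Since $p\eta^2/n=1/T$ and $L_f/T=L_fr\eta\le\eta/4$,

$$\Delta_{k+1}-\Delta_k\le\frac\eta2(B_k-G_k)+\frac{L_f}T(G_k+B_k+\sigma^2)\le-\frac\eta4(G_k+B_k)+\eta B_k+\frac{L_f\sigma^2}T.$$

Let $B=\frac1T\sum_kB_k$. From (7) and $\sum_k(k+1)^{-1/2}\le2\sqrt T$, we have $B\le2L_f^2D+L_f^2\kappa_\delta^2r$. Summing the last display over $k$ and multiplying by $4r=4/(\eta T)$ gives

$$4r\Delta_T+G+B\le4r(\Delta_0+L_f\sigma^2)+4B\le4c_1r+8L_f^2D. \tag{16}$$

(ii) *Consensus.* Take expectations in (10) and divide by $nT$. Applying (13), and then (16) and (15), we get

$$D\le\frac8{\kappa_2^2}\Big(\frac{D_0}T+2p\eta^2(G+B+\sigma^2)\Big)\le\frac{16n}{\kappa_2^2T}\big(D_0+\sigma^2+4c_1+8L_f^2D\big)\le\frac{c_2n}{2T}+\frac D2.$$

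Thus $D\le c_2n/T$. Substitute this into (16), whose three left-hand terms are nonnegative. The bound on $G$ follows at once. The bound on $\Delta_T$ follows on dividing by $4r$ and using $n/T<r$. ∎

## IV. Examples

The following examples are not part of the proof. They show that the conventions on constants in Remark 2 are needed.

Take the complete graph with $L=K_n$, and take $\kappa_1=3$ and $\kappa_2=1/25$. These satisfy (6) for every $n\ge2$. Use central differences with $n_c=1$ and $p\ge2$. By (14), the conditional variance of $g_{i,k}$ is at least $(p-1)\mathbb E_k\|h_{i,k}\|^2$. Keeping only the conditional variance of $\boldsymbol K\boldsymbol x_{k+1}$ and using independence across agents,

$$D_{k+1}\ge\frac{\eta^2}n\Big(1-\frac1n\Big)(p-1)\sum_{i=1}^n\mathbb E\|h_{i,k}\|^2\ge\frac1{4T}\sum_{i=1}^n\mathbb E\|h_{i,k}\|^2. \tag{17}$$

**Example 1 (noise level).** Let $F_i(x,\xi_i)=\xi_i^\top x$ with $\xi_i\sim\mathcal N(0,\zeta^2I_p)$. Then $h_{i,k}=\xi_{i,k}$, and (17) gives $D_k\ge n\sigma_1^2/(4T)$ for $k\ge1$. So the order $n/T$ is attained, and its constant must involve $\sigma_1^2=p\zeta^2$ rather than $\zeta^2$ alone.

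**Example 2 (short horizons).** Fix an integer $\ell\ge2$. Let $F_i(x,\xi_i)=\frac{L_f}2\|x\|^2$ with $L_f^2=8\ell$, and let $x_{i,0}=e_1$. Choose $p=n^2$ and $T=\ell n$, so that $T>n^3/p$.

Here $h_{i,k}=L_fx_{i,k}$, and (17) gives $D_{k+1}\ge\frac2n\mathbb E\|\boldsymbol x_k\|^2$. Hence $D_1\ge2$ and $D_{k+1}\ge2D_k$, so $D\ge2^{T-1}/T\to\infty$ as $n\to\infty$. Meanwhile $n/T$, $c_1$, $c_2$, $\rho(L)$ and $\rho_2(L)$ stay fixed.

The condition $T>n^3/p$ alone therefore cannot give constants independent of $n$ and $p$. Since $T=\ell p/n$ in this example, the factor multiplying $p/n$ in $T_0$ must also grow with $L_f$.

## V. Conclusions

The convergence theorem for ZODIAC follows from a pathwise consensus inequality, two moment bounds for the estimator, and the standard descent step. The argument covers the original assumptions and parameters, and beyond the threshold $T_0$ its constants depend on the graph only through $\kappa_2$. Since Lemma 1 holds for arbitrary inputs, it applies unchanged to recursion (5) with any other gradient estimator.
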